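# How many risk scores does intervention stacking need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Stacked interventions (Liley, 2021) steer outcome risk towards an acceptable level by having expert agents act on a series of risk scores in turn. The series gains a score at every update, which is the chief practical drawback of the method. We determine how well risk can be controlled when at most $K$ scores may be in use at once.

We work on a link scale such as the logit. The effect of a score lies between two fixed multiples of its excess over the acceptable risk, small enough to exclude growing oscillations. Untreated risk is bounded, and risk drifts by at most $\epsilon$ per epoch. One series is deployed per epoch, and its risk alone is observed, exactly.

For small $\epsilon$ and $K\ge\log^2(1/\epsilon)$, the minimax long-run mean deviation from the acceptable risk has order
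$$\epsilon\left(1+\frac{\log(1/\epsilon)}{\log K}\right)\qquad\text{and}\qquad \epsilon\left(1+\frac{\log(1/\epsilon)}{(\log K)^{3/2}}\right)$$
for deterministic and randomised protocols respectively, the system being fixed in advance. Both lower bounds apply even to protocols which issue fictitious scores. The first rate is attained with genuine scores, by a fixed schedule of nested restarts. If the deviation must eventually be small in every epoch, the minimax order is $\epsilon+1/K$.

## 1 Introduction

A risk score which guides interventions changes the data on which its successor will be fitted. Liley [1] proposed to exploit this by stacking. Agents act on a first score, then on a second which estimates the risk remaining after the first action, and so on. If each action moves risk in the right direction, the result approaches a neighbourhood of an acceptable level $\rho_{eq}$, although the effects of the actions are never measured.

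Under drift, updating can never stop, so the stack grows without limit. This is identified in [1] as the main barrier to using the method, and occasional restarts are suggested. A restart withdraws the interventions already in place. If the whole population is restarted every $K$ epochs, the average deviation from $\rho_{eq}$ can be of order $1/K$, however slow the drift.

We ask how much of this loss is unavoidable. Suppose that responses to scores are bounded above and below, that untreated risk is bounded, that drift is at most $\epsilon$ per epoch, and that only the risk of the deployed stack is observed. An unlimited stack then keeps risk within $O(\epsilon)$ of $\rho_{eq}$. We show that $O(\log(1/\epsilon))$ genuine scores come within a logarithmic factor of this on average. Removing that factor is much more expensive:

| Requirement | Scores necessary and sufficient |
|---|---|
| Mean deviation $O(\epsilon\log(1/\epsilon))$ | $\Theta(\log(1/\epsilon))$ |
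| Mean deviation $O(\epsilon)$, randomised protocol with arbitrary scores | $\exp\Theta(\log^{2/3}(1/\epsilon))$ |
| Mean deviation $O(\epsilon)$, deterministic protocol | $\epsilon^{-\Theta(1)}$ |
| Deviation $O(\epsilon)$ in every late epoch | $\Theta(1/\epsilon)$ |

The reason is that a short stack must repeatedly exchange many small scores for a few large ones, and the effect of a large score is uncertain until it has been tried on the population. This cost is paid at each of about $\log(1/\epsilon)/\log K$ scales. Randomising the times of the exchanges saves a factor of order $\sqrt{\log K}$ at each scale, and no more.

Section 2 reviews earlier work, and section 3 gives the model and our algorithm. Section 4 states the main results and section 5 examines their robustness. Proofs are in supplementary section S1.

## 2 Related work

Stacking first appears as 'successive adjuvancy' in [2]. Its behaviour under estimation error, bounded drift and occasional shocks is analysed in [1], always with an unlimited stack. We know of no earlier bounds on the best performance attainable with a limited one.

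Holdout sets [3] need only one score, but require that some individuals go without it. Work on performative prediction [4] seeks models which are optimal for the distribution they induce. Farina and Perdomo [5] give nearly matching bounds, at high accuracy, on the number of deployments needed to find a stable mixture of such models. Their models are not applied cumulatively, and their system does not drift.

We borrow ideas from two other areas. Our restart schedule resembles the merging schedules of Bentley and Saxe [6]. The trade-off between depth and total length for trees on a line, which underlies our deterministic lower bound, was determined by Dinitz, Elkin and Solomon [7]; see [8] for trees with Steiner points. Lemma S1 is a version of their bound for forests, which we prove directly.

Drucker [9] showed that averages of a bounded sequence can be forecast by choosing a random time scale. Qiao and Valiant [10] proved this optimal, using a martingale indexed by scale. These results concern one forecast from a sequence revealed in order, and they are the origin of our factor $\sqrt{\log K}$. Here the protocol chooses which stacks to examine and in what order, and the lower bound must be charged at many scales within a single system. We also use the standard device of two dyadic grids offset by one third.

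## 3 Setup

### 3.1 Timing

Time passes in epochs $e=0,1,\dots$. As in [1], we follow individuals with a given pre-intervention covariate value $x$, who arrive afresh in each epoch. Acting on a score $\rho$ changes covariates through a map $g(\rho,\cdot)$, and $f_e$ gives the outcome probability from the final covariates.

We record a score by its excess $u=\rho-\rho_{eq}\in U=[-\rho_{eq},1-\rho_{eq}]$. A *stack* is a finite sequence $s=(u_1,\dots,u_k)$ in $U$. We write $\emptyset$ for the empty stack and $su$ for $s$ followed by $u$.

Fix a continuously differentiable bijection $q:(0,1)\to\mathbb R$ with $q'\ge1$ and $q(\rho_{eq})=0$, such as a shifted logit. If $G_s(x)$ denotes the covariates after acting on the scores of $s$ in order, put
$$F_e(s)=q\big(\mathbb E\,f_e(G_s(x))\big).$$
We call the family $F=(F_e)$ a *system*. Any such family arises from a deterministic $g$, on taking the covariate to be the record of scores acted upon so far.

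With $\psi(y)=q^{-1}(y)-\rho_{eq}$, the excess risk under stack $s$ is $\psi(F_e(s))$. There is $\lambda\in(0,1]$ such that
$$\lambda\min(|y|,2)\le|\psi(y)|\le|y|\qquad\text{for all }y.\tag{1}$$

A *protocol of depth $K$* deploys a stack $s_e$ of at most $K$ scores in epoch $e$, and then observes $F_e(s_e)$. It has no other source of data. It may remember its whole history, and it knows the constants in the assumptions below. If it is randomised, the system does not depend on its random choices.

A protocol is *honest* if each $s_e$ is either empty or consists of an earlier stack $s_{e'}$ followed by the score $\psi(F_{e'}(s_{e'}))$ fitted to it. Each score is then a genuine measurement of the risk left by the scores before it. The algorithm of [1], which we call *ordinary stacking*, always takes $e'=e-1$.

With $r_e=|\psi(F_e(s_e))|$, the *mean deviation* and *peak deviation* are
$$\limsup_{E\to\infty}\frac1E\sum_{e<E}\mathbb E\,r_e\qquad\text{and}\qquad\mathbb E\limsup_{e\to\infty}r_e .$$

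### 3.2 Preliminaries and algorithm

Fix $0<\gamma<\Gamma<2$. We make three assumptions throughout.

**Assumption 1 (Well-intentioned, bounded response).** For all $e,s,u$ there is $a\in[\gamma,\Gamma]$ with $F_e(su)=F_e(s)-au$.

This is Assumption 2 of [1], together with an upper bound which limits overshooting.

**Assumption 2 (Gradual drift).** For all $e,s$ we have $|F_{e+1}(s)-F_e(s)|\le\epsilon$.

**Assumption 3 (Bounded untreated risk).** For all $e$ we have $|F_e(\emptyset)|\le1$.

A *minimax* deviation is the infimum over protocols of the supremum over systems satisfying these assumptions. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $q,\rho_{eq},\gamma,\Gamma$. We take $\epsilon$ to be sufficiently small in terms of these quantities, and write $\Lambda=\log(1/\epsilon)$.

Let $\theta=\max(1/2,\,1-\gamma\lambda,\,\Gamma-1)<1$. By (1) and Assumption 1,
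$$|F_e(su)|\le\theta|F_e(s)|+\Gamma\,|u-\psi(F_e(s))|\qquad\text{whenever }|F_e(s)|\le2.\tag{2}$$
Ordinary stacking therefore has mean and peak deviation at most $\epsilon/(1-\theta)$.

Our algorithm sometimes returns to an earlier stack.

> **Algorithm 1 (Nested restarts; integer parameters $m\ge1$, $B\ge2$, $J\ge1$).**
>
> 1. List the vertices of the complete $B$-ary tree of height $J$ in depth-first order, parents before children. Give each vertex a *round* of $m$ consecutive epochs.
> 2. If $e$ is the first epoch of a vertex which has a preceding sibling, let $\pi(e)$ be the last epoch in the round of the immediately preceding sibling. For every other $e>0$, let $\pi(e)=e-1$.
> 3. Deploy $\emptyset$ in epoch $0$. In epoch $e>0$, deploy $s_{\pi(e)}$ followed by the score fitted in epoch $\pi(e)$.
> 4. Begin again when the rounds are exhausted or $\lceil1/\epsilon\rceil$ epochs have passed.

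For example, let $m=1$ and $B=J=2$, and let $\rho_e$ be the score fitted in epoch $e$. The successive stacks are
$$\emptyset,\quad(\rho_0),\quad(\rho_0,\rho_1),\quad(\rho_0,\rho_1,\rho_2),\quad(\rho_0,\rho_1),\quad(\rho_0,\rho_1,\rho_4),\quad(\rho_0,\rho_1,\rho_4,\rho_5).$$
The algorithm is honest. Its schedule does not depend on $x$ or on the data, so one list of fitted models serves the whole population.

## 4 The cost of a bounded stack

### 4.1 Deterministic protocols

Let $m_0$ be the least integer with $\theta^{m_0}\le1/4$. Our first result also allows for errors in the fitted scores.

**Theorem 1.** Suppose that $m\ge m_0$, and that each fitted score is within $\sigma\le(1-\theta)/\Gamma$ of the risk it estimates. Then Algorithm 1 has depth at most $m(1+JB)$ and mean deviation at most $C(J\epsilon+B^{-J}+\sigma)$.

Taking $B=2$ and $J=\lceil\log_2(1/\epsilon)\rceil$ gives mean deviation $O(\epsilon\Lambda+\sigma)$ with $O(\Lambda)$ scores. The next theorem shows that the trade-off between depth and deviation is essentially the best possible.

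**Theorem 2.** For $K\ge1$ let
$$W=1+\frac{\Lambda}{\log(2+K/\Lambda)}.$$
The minimax mean deviation $V$ of deterministic protocols of depth $K$ satisfies
$$c\,(\epsilon W+2^{-CK})\le V\le C\,(\epsilon W+2^{-cK}).$$
The upper bound is attained by an honest protocol. The term $2^{-CK}$ in the lower bound also holds for randomised protocols.

Once $K\ge C\Lambda$, a deterministic protocol thus gains at most a constant factor from adapting its schedule or inventing scores. The bound concerns the long run, so the loss is not a one-off cost of learning the system.

### 4.2 An exact constant for honest protocols

For honest protocols over a finite horizon, the loss can be identified exactly. It occurs in a simple system which may be disclosed to the protocol.

**Theorem 3.** Suppose $\Gamma\le1$, and fix an integer $J\ge1$. Let $E\to\infty$ with $\epsilon\le1/E$, $K^{J-1}/E\to0$ and $K^J/E\to\infty$. Consider honest protocols of depth $K$, randomised or not, and systems with $F_0(\emptyset)=0$. The minimax value of $E^{-1}\sum_{e<E}\mathbb E\,r_e$ is
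$$(J+o(1))\,\epsilon/\gamma.$$
The lower bound holds on every run in the one-covariate system with initial value $x=0$ and
$$f_e(x)=q^{-1}\big(x+\min(\epsilon e,1)\big),\qquad g(\rho,x)=x-\gamma(\rho-\rho_{eq}).$$

In this setting, keeping about $E^\beta$ scores in place of an unlimited number multiplies the deviation by $\lceil1/\beta\rceil$, provided $1/\beta$ is not an integer.

### 4.3 Randomised protocols

A protocol which both randomises and chooses its scores freely can do better.

**Theorem 4.** For $K\ge2$, the minimax mean deviation of randomised protocols of depth $K$ is at least
$$c\,\epsilon\left(1+\frac{\Lambda}{(\log K)^{3/2}}\right).$$
For $K\ge\Lambda^2$ it is at most a constant multiple of this quantity.

### 4.4 Control in every epoch

The guarantee under bounded drift in [1, Theorem 5] concerns the limits superior and inferior of risk. For this criterion, short stacks perform much worse.

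**Theorem 5.** For $K\ge1$, the minimax peak deviation at depth $K$ is $\asymp\epsilon+1/K$, for both deterministic and randomised protocols.

The table in section 1 follows on solving for $K$ in Theorems 2, 4 and 5, with a sufficiently large constant in each requirement.

## 5 Robustness

The lower bounds survive two natural changes to the model.

**Proposition 6.**

(a) The lower bounds of Theorems 2, 4 and 5 remain true if $F_e(su)$ must be non-increasing in $u$, so that a higher score never prompts a weaker intervention.

(b) Fix $p\ge1$. The lower bounds of Theorems 2 and 4 remain true if each epoch has $p$ equal arms, with separate stacks and separately observed risks, and deviation is averaged over arms. The constants, and the required smallness of $\epsilon$, then depend on $p$.

In particular, holding out a fixed share of the population does not remove these costs.

## 6 Discussion

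Under our assumptions, logarithmically many genuine scores retain almost all of the average performance of an unlimited stack. The remaining loss cannot be avoided, and neither can occasional epochs with deviation of order $1/K$.

The results have limits. The hard systems for Theorems 2, 4 and 5 have irregular responses which depend on treatment history. The assumptions of [1] allow these, but smoother responses may let a protocol with fictitious scores do better. Theorem 3 needs no such irregularity. Our lower bounds do not cover holdout sets forming a vanishing share of the population, for which sampling error would have to be modelled. Finally, we have not determined the exact randomised rate for $K<\Lambda^2$.

---

# Supplementary materials

## S1 Proofs

We write $y_e=|F_e(s_e)|$, so that $\lambda\min(y_e,2)\le r_e\le y_e$. For a set $Z\subset\mathbb R$, $|Z|$ denotes Lebesgue measure.

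### S1.1 Theorem 1 (nested restarts)

The stack in a given round contains scores only from the rounds of that vertex, its ancestors, and the earlier siblings of these vertices. There are at most $1+JB$ such rounds, which bounds the depth.

Consider one pass of the algorithm. Its length $N$ satisfies $\min(B^J,1/\epsilon)\le N\le\lceil1/\epsilon\rceil$. By (2) and Assumption 2,
$$y_e\le\theta y_{\pi(e)}+\Gamma\sigma+\epsilon\,(e-\pi(e))\tag{3}$$
provided $y_{\pi(e)}\le2$. Since $y_0\le1$ and $\Gamma\sigma\le1-\theta$, induction gives $y_e\le1+\epsilon e\le2$ throughout the pass.

Any epochs strictly between $\pi(e)$ and $e$ belong to proper descendants of the sibling preceding $e$'s vertex. A vertex has at most $J-1$ proper ancestors other than the root, so each epoch is skipped in this way at most $J-1$ times. Hence
$$\sum_{0<e<E}(e-\pi(e))\le JE\qquad(E\le N).\tag{4}$$

Call $e$ a successor of $\pi(e)$. The last epoch of a round has at most two successors, namely the first epochs of the vertex's first child and of its next sibling. Every other epoch has at most one. An epoch therefore has at most $2^{\lceil k/m\rceil}$ successors in the $k$th generation, and
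$$\sum_{k\ge0}\theta^k2^{\lceil k/m\rceil}\le2\sum_{k\ge0}\theta^{k/2}\le C.$$
Iterating (3), summing, and using (4), we obtain
$$\sum_{e<E}y_e\le C\,(y_0+J\epsilon E+\sigma E)\qquad(E\le N).\tag{5}$$
Take $E=N$, divide by $N$, and use $1/N\le B^{-J}+\epsilon$. ∎

### S1.2 Tools for the lower bounds

**Lemma S1.** Place the vertices of a finite forest with $R$ roots and depth at most $K$ on the real line. The length of an edge is the distance between its ends. Let $Z$ be a measurable set, each point of which is within $\eta$ of a vertex. Then for every integer $w\ge0$, the total edge length is at least
$$(w+1)\left\{|Z|-2\eta(R+1)\binom{2K+w}{w}\right\}.$$

*Proof.* A *$d$-gap* is a component of the line after deleting the positions of all vertices of depth at most $d$. There are at most $R+1$ gaps for $d=0$.

Suppose a $(d-1)$-gap contains $k$ distinct positions of depth-$d$ vertices, and choose one such vertex at each position. Their parents lie outside the gap. Let $a$ of the chosen vertices have their parent on the left. Number the resulting $d$-gaps $0,\dots,k$ from the left, and give gap $i$ the label $i-a$.

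If $i<a$, at least $a-i$ vertices with a parent on the left lie to the right of gap $i$. If $i>a$, at least $i-a$ vertices with a parent on the right lie to its left. In either case, gap $i$ is spanned by at least $|i-a|$ edges between depths $d-1$ and $d$.

A $K$-gap is determined by the $0$-gap containing it and its sequence of labels $z\in\mathbb Z^K$. It is spanned by at least $\|z\|_1$ edges. Splitting $z$ into positive and negative parts shows that at most $\binom{2K+w}{w}$ sequences have $\|z\|_1\le w$.

Thus at most $(R+1)\binom{2K+w}{w}$ of the $K$-gaps are spanned by $w$ edges or fewer. Each meets $Z$ in measure at most $2\eta$. Almost every other point of $Z$ is spanned by at least $w+1$ edges, and integrating over these points gives the result. ∎

Put
$$a_0=\frac{\gamma+\Gamma}2<2,\qquad\Delta=\frac{\Gamma-\gamma}2<1,\qquad L(s)=a_0\sum_iu_i.$$

We will use random systems, built from countably many random signs independent of the protocol. A lower bound on the long-run mean deviation under such a system also holds for some fixed realisation, by the reverse Fatou lemma, since $r_e\le1$. For peak deviation the same follows from Fubini's theorem.

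**A bound of order $\epsilon$.** Let $F_e(s)=\xi_e\epsilon/2-L(s)$, with independent uniform signs $\xi_e$. Given the past, $y_e\ge\epsilon/2$ with probability at least $1/2$. Hence:
$$\text{all our minimax mean and peak deviations are at least }c\epsilon.\tag{6}$$

**Test systems.** Reducing $\epsilon$ by a factor of at most four, we may assume $\epsilon=n^{-2}$ for an integer $n$. Fix an integer $n_0\le1/\epsilon$. A function $h$ on stacks is a *perturbation* if
$$|h(su)-h(s)|\le\Delta|u|\qquad\text{and}\qquad|h|\le\min(n_0\epsilon,1/2).$$
A test system runs in cycles, each with its own perturbation. Within a cycle,
$$F_e(s)=d_e-L(s)-\omega_eh(s),$$
where the pair $(d_e,\omega_e)$ passes through three phases:

- The *lead-in* has $n_0$ epochs, with $d_e=-\frac12$ and $\omega_e=0,\frac1{n_0},\dots,1-\frac1{n_0}$.
- The *sweep* has $1/\epsilon$ epochs, with $\omega_e=1$ and $d_e=-\frac12,-\frac12+\epsilon,\dots,\frac12-\epsilon$.
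- The *return* repeats all these pairs in reverse order.

Each cycle begins and ends at $(-\frac12,0)$, and Assumptions 1–3 hold. During the sweep, $F_e(s)=d_e-H(s)$, where $H=L+h$. Define
$$Y=\sum_{e\in\text{sweep}}\min(y_e,1).$$
A cycle has at most $4/\epsilon$ epochs, so by (1):
$$\text{if }\mathbb EY\ge y\text{ in every cycle, the mean deviation is at least }\lambda\epsilon y/4.\tag{7}$$

### S1.3 Theorem 2 (deterministic protocols)

**Upper bound.** Put $m=m_0$. If $K<3m$, always deploy $\emptyset$. Otherwise apply Theorem 1 with $\sigma=0$, as follows.

If $3m\le K\le12m\Lambda$, take $B=2$ and $J=\lfloor(K/m-1)/2\rfloor$. Then $J\le6\Lambda\le CW$ and $2^{-J}\le C2^{-cK}$.

If $K>12m\Lambda$, take $B=\lfloor K/(4m\Lambda)\rfloor\ge3$ and $J=\lceil\Lambda/\log B\rceil\le2\Lambda$. Then $m(1+JB)\le K$, $B^{-J}\le\epsilon$ and $J\le CW$.

**The term $2^{-CK}$.** Take a system without drift, with $F(\emptyset)=1$. Let $F(su)$ be whichever of $F(s)-\gamma u$ and $F(s)-\Gamma u$ has the larger modulus. The identity
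$$\Gamma(y-\gamma u)-\gamma(y-\Gamma u)=(\Gamma-\gamma)y$$
gives $|F(su)|\ge\frac{\Gamma-\gamma}{\Gamma+\gamma}|F(s)|$. So every stack of at most $K$ scores has $|F(s)|\ge2^{-CK}$, however it is chosen.

**The term $\epsilon W$.** If $K>\epsilon^{-1/8}$, then $W\le C$ and (6) suffices. Assume therefore that $K\le\epsilon^{-1/8}$.

*Step 1: choice of $w$.* Let $M=\log(2+K/\Lambda)$, $x=c_0\Lambda/M$ and $w=\lfloor x\rfloor$, for a small absolute constant $c_0$. The function $t\mapsto t\log(3+6K/t)$ is increasing, and $K/x\le\exp(2M)/c_0$. Since $M\ge\log2$, for small $c_0$ we have
$$\log\binom{2K+w}{w}\le x\log(3+6K/x)\le x\{2M+\log(9/c_0)\}\le\Lambda/8.$$
Also $cW\le w+1\le\Lambda$.

*Step 2: untried scores cause error.* Fix a deterministic protocol. We construct a test system with $n_0=n$, one cycle at a time. Let $A=1/n$ and $\chi(t)=\operatorname{dist}(t,2A\mathbb Z)$. Given numbers $\xi_s\in[-1,1]$, define
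$$\tilde h(\emptyset)=0,\qquad\tilde h(su)=\tilde h(s)+\xi_{su}|u|,\qquad h=\Delta\,\chi\circ\tilde h.$$
This is a perturbation, and $h(s)$ depends only on the numbers attached to prefixes of $s$.

Simulate the protocol. Call a nonempty prefix of $s_e$ *new* if it is not a prefix of an earlier stack in the cycle. Let $\ell_e$ be the sum of $|u|$ over the last scores $u$ of the new prefixes. Outside the sweep, assign $\xi=0$ to the new prefixes.

In a sweep epoch, the choice of their numbers lets $\tilde h(s_e)$ range over an interval of length $2\ell_e$. The image of this interval under $\chi$ has length at least $\min(\ell_e,A)$. We can therefore choose the numbers so that $y_e\ge\frac\Delta2\min(\ell_e,A)$.

At the end of the cycle, set all unassigned numbers to zero. No choice alters an earlier observation, so the protocol follows the simulated run in the finished system. With $S=\sum_{\text{sweep}}\min(\ell_e,A)$, we have
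$$Y\ge\Delta S/2.\tag{8}$$

*Step 3: many scores must be tried.* We claim that $S+Y\ge(w+1)/8$. Since $w+1\le\Lambda$, we may assume $S,Y\le\Lambda$.

Form the tree of all prefixes of stacks used in the lead-in and sweep, placing the vertex $s$ at $H(s)$. Mark all prefixes of the lead-in stacks, and of the sweep stacks with $\ell_e>A$. There are at most $S/A\le\Lambda n$ stacks of the latter kind. Cut each marked vertex from its parent. This leaves a forest of depth at most $K$, whose number of roots satisfies
$$R+1\le2+Kn(1+\Lambda)\le3Kn\Lambda.$$
Every remaining edge first appeared in a sweep epoch with $\ell_e\le A$. Since $|H(su)-H(s)|\le\Gamma|u|$, the total edge length is at most $\Gamma S$.

Let $Z$ be the union of the intervals $[d_e,d_e+\epsilon)$ over sweep epochs with $y_e\le2\Lambda\epsilon$. As $Y\le\Lambda$, we have $|Z|\ge1/2$. Every point of $Z$ is within $3\Lambda\epsilon$ of a vertex. Lemma S1 and step 1 give
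$$\Gamma S\ge(w+1)\left(\tfrac12-18\Lambda^2\epsilon^{1/4}\right)\ge(w+1)/4,$$
which proves the claim. With (8) it gives $Y\ge cW$ in every cycle, and (7) completes the proof. ∎

### S1.4 Theorem 3 (honest protocols)

**Upper bound.** Use Algorithm 1 with $B=\lceil E^{1/J}\rceil$ and $m=\lfloor K/(1+JB)\rfloor\to\infty$. One pass covers all $E$ epochs. Since $\Gamma\le1$, acting on an exact score does not overshoot, so
$$y_e\le y_{\pi(e)}-\gamma r_{\pi(e)}+\epsilon(e-\pi(e)).$$
Let $\mathcal L$ be the set of epochs $e<E$ which end a round. Only these can have two successors, and $0\le y_e-\gamma r_e\le y_e$. Summing, and using $y_0=0$ and (4), we get
$$\gamma\sum_{e<E}r_e\le J\epsilon E+\sum_{e\in\mathcal L}y_e.$$
Applying (3) within each round, and then (5),
$$\sum_{e\in\mathcal L}y_e\le\theta^{m-1}\sum_{e<E}y_e+\frac Em\cdot\frac{\epsilon}{1-\theta}=o(\epsilon E).$$

**Lower bound.** In the stated system, $F_e(s)=\epsilon e-\gamma\sum_iu_i$ for $e<E$. Fix a run. We may assume $\sum_{e<E}r_e\le J\epsilon E/\gamma$.

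By honesty, the deployed stacks form a tree of depth at most $K$, rooted at $\emptyset$. Place $s$ at $\gamma\sum_iu_i$. Each edge appends to some $s_e$ the score fitted in epoch $e$, and so has length $\gamma r_e$. Different edges come from different epochs. The total length is therefore at most $\gamma\sum_{e<E}r_e$.

Let $M\to\infty$ with $MK^{J-1}=o(E)$, so that eventually $M\epsilon\le1$. By (1), at most $JE/(\gamma\lambda M)=o(E)$ epochs have $y_e>M\epsilon$. Let $Z$ be the union of $[\epsilon e,\epsilon e+\epsilon)$ over the other epochs. Lemma S1, with $R=1$, $w=J-1$ and $\eta=(M+1)\epsilon$, gives
$$\gamma\sum_{e<E}r_e\ge J\left\{(1-o(1))\epsilon E-O(M\epsilon K^{J-1})\right\}=(J-o(1))\,\epsilon E.\qquad∎$$

### S1.5 Theorem 4 (randomised protocols): upper bound

Let $k=\lfloor\frac16\log_2K\rfloor$ and $B=2^{3k}\le\sqrt K$. Since $K\ge\Lambda^2$, we may assume that $k$ is large.

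We define a recursive procedure $\mathrm{Track}(s,T)$, where $T$ is a power of two, which runs for $T$ epochs. Numbering epochs from the start of the call, it requires
$$|F_0(s)|\le\epsilon T/k\le2.\tag{9}$$
The protocol repeatedly calls $\mathrm{Track}(\emptyset,T)$ with $k/\epsilon\le T<2k/\epsilon$, for which (9) holds. The *cost* of a set of epochs is the sum of their $y_e$.

**Short calls.** If $T\le B$, perform ordinary stacking on top of $s$. This adds at most $B$ scores. By (2) and (9), it costs at most $C\epsilon T$.

**Long calls.** If $T>B$, let $\eta=2\epsilon T/(\gamma B)\le4k/(\gamma B)$, so that $\pm\eta\in U$. For integers $|i|\le B$, let $s^i$ be $s$ followed by $|i|$ copies of $\operatorname{sign}(i)\,\eta$.

The piecewise linear interpolant of $i\mapsto F_e(s^i)$ has slopes in $[-\Gamma\eta,-\gamma\eta]$. For $0\le e\le T$ we have $|F_e(s)|\le2\epsilon T=\gamma\eta B$, so the interpolant has a unique zero $z_e\in[-B,B]$. By Assumption 2,
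$$|z_{e+1}-z_e|\le v:=\frac{\epsilon}{\gamma\eta}=\frac B{2T}\le\frac12.$$

Draw $j$ uniformly from $\{k+1,\dots,2k\}$. Divide the call into slots $l=0,\dots,2^j-1$, each of length $\tau=T2^{-j}>2^k$. Put $m=\lceil(\Gamma/\gamma)\log(2B)\rceil$, so that $m\le Ck<\tau$. In slot $l$, do the following.

1. *Predict.* Set $i=0$ if $l\le1$. Otherwise set $i$ to the point of $[-B,B]$ nearest to $2\hat z_{l-1}-\hat z_{l-2}$.
2. *Search.* In each of the first $m$ epochs, deploy $s^i$, and then replace $i$ by an integer nearest to $i+F_e(s^i)/(\Gamma\eta)$. Call the final value $\hat z_l$.
3. *Recurse.* Call $\mathrm{Track}(s^{\hat z_l},\tau)$, and stop it when the slot ends.

**Cost of a search.** Before rounding, the updated index lies between $i$ and $z_e$, so the index stays in $[-B,B]$. The error $x_e=|z_e-i|$ obeys
$$x_{e+1}\le(1-\gamma/\Gamma)x_e+1.$$
The search in slot $l$ therefore costs at most $C\eta(x_{l\tau}+k)$, and it ends with error at most $1+\Gamma/\gamma$. At that time,
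$$|F(s^{\hat z_l})|\le C\eta\le C2^{-k}\epsilon\tau\le\epsilon\tau/k,$$
so the recursive call satisfies (9).

It also follows that $|\hat z_l-z_{l\tau}|\le Ck$. Hence, for $l\ge2$,
$$x_{l\tau}\le|z_{l\tau}-2z_{(l-1)\tau}+z_{(l-2)\tau}|+Ck.\tag{10}$$
For $l\le1$, (9) gives $x_{l\tau}\le v(T/k+\tau)\le2vT/k$.

**Averaging over the scale.** For each $0\le j\le2k$, let $w_j$ be the step function on $[0,1]$ whose values on its $2^j$ equal steps are $(z_{(l+1)\tau}-z_{l\tau})/\tau$, with $\tau=T2^{-j}$. These functions form a dyadic martingale bounded by $v$. Thus $\sum_j\|w_j-w_{j-1}\|_2^2\le v^2$.

Let $D_j^2$ be $2^{-j}$ times the sum of the squared jumps of $w_j$, so that $D_0=0$. The jumps of $w_j$ are those of $w_{j-1}$ plus those of $w_j-w_{j-1}$. The triangle inequality gives
$$D_j\le2^{-1/2}D_{j-1}+2\|w_j-w_{j-1}\|_2.$$
Summing and applying Cauchy–Schwarz, we obtain $\sum_{j\le2k}D_j\le7v\sqrt{2k}$.

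By Cauchy–Schwarz again, the absolute second differences in (10) sum to at most $TD_j$. The sequence $(z_e)$ is determined before $j$ is drawn. The expected cost of all searches made directly by this call is therefore at most
$$C\eta\left(vT/k+k2^{2k}+vT/\sqrt k\right)\le C\epsilon T/\sqrt k,$$
where we used $vT=2^{3k-1}$ and $\eta v=\epsilon/\gamma$.

**Summing over calls.** Each recursion divides $T$ by at least $2^k$, and $B\ge2k$. So at most $N=1+\Lambda/(k\log2)$ long calls are nested. The depth of the stack is at most $B(N+1)\le\sqrt K\,\Lambda\le K$.

Stopping a call early cannot increase its cost. By induction on the nesting, a top-level call has expected cost at most $C\epsilon T(1+N/\sqrt k)$. Since $k\asymp\log K$, this is the required bound. ∎

### S1.6 Theorem 4 (randomised protocols): lower bound

We use a test system with $n_0=n$, drawing an independent random perturbation for each cycle. Put
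$$k=\lceil\log_2K\rceil+12,\qquad Q=2^k,\qquad b=\lceil40\sqrt k\rceil,\qquad\kappa=\frac\Delta4,\qquad\delta=\frac\kappa{2b}.$$
Then $Q\ge24b$ and $Q\ge4(K+1)$.

**Step 1: a random function at scale $A$.** For each offset $\beta\in\{0,A/3\}$, form the *grid* of open intervals
$$(\beta+l\ell,\ \beta+(l+1)\ell),\qquad l\in\mathbb Z,\quad\ell\in\{A,A/2,\dots,A/Q\}.$$
At each length $\ell$, endpoints from different grids are at least $\ell/3$ apart. Every point therefore lies in an interval of length $\ell$, from one of the grids, at distance at least $\ell/6$ from its ends. Below, inclusions between intervals are always taken within one grid.

Give each interval $I$ an independent uniform sign $\xi_I$, and let $T_I(x)=\operatorname{dist}(x,\mathbb R\setminus I)$. Let $Z_I$ be the slope on $I$ of $\sum_{I'\supsetneq I}\xi_{I'}T_{I'}$, which is an integer. Call $I$ *alive* if $|Z_{I'}|<b$ for every $I'\supseteq I$, and *dead* otherwise. This depends only on the signs of intervals strictly containing $I$. Summing over both grids, define
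$$\phi=\delta\sum_{I\text{ alive}}\xi_IT_I.$$

The contribution of each grid has slope at most $\delta b$ in modulus, and vanishes at the ends of that grid's intervals of length $A$. So $\phi$ is $\kappa$-Lipschitz and $|\phi|\le\kappa A/2$. The value $\phi(x)$ depends only on the signs of intervals containing $x$.

Along the intervals of one grid containing a fixed point, $Z_I$ is a simple random walk with at most $k$ steps. By Kolmogorov's inequality,
$$\mathbb P(x\text{ lies in a dead interval of a given grid})\le k/b^2\le1/1600.\tag{11}$$

**Step 2: the perturbation.** Let $J=1+\lfloor0.15\Lambda/\log Q\rfloor$. For each *level* $j=1,\dots,J$, put
$$A_j=\epsilon^{0.9}Q^{2(j-1)}\in[\epsilon^{0.9},\epsilon^{0.6}],\qquad\mu_j=A_j/Q,$$
and let $\phi_j$ be an independent function as in step 1, at scale $A_j$. Setting $A_0=0$, we have
$$A_{j-1}\le\mu_j/Q,\qquad\sum_{l\le j}\sup|\phi_l|\le\kappa A_j.\tag{12}$$

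Let $[t]_j$ denote $t$ rounded towards zero to a multiple of $\mu_j$. Working downwards from $j=J$, define
$$X_j(s)=\sum_i[a_0u_i]_j+\Big[\sum_{l>j}\phi_l(X_l(s))\Big]_j,\qquad h(s)=\sum_{j=1}^J\phi_j(X_j(s)).$$

We check that $h$ is a perturbation. First, $|h|\le\epsilon^{0.6}/4\le\min(n\epsilon,1/4)$. Now append a score $u$, and let $j$ be the highest level with $\mu_j\le a_0|u|$. If there is no such level, $h$ is unchanged. Otherwise the $X_l$ with $l>j$ are unchanged, and $X_j$ changes by at most $a_0|u|$. By (12), $h$ changes by at most
$$\kappa a_0|u|+2\kappa A_{j-1}\le2\kappa a_0|u|\le\Delta|u|.$$

For stacks of at most $K$ scores, $X_j$ approximates $H$:
$$|X_j(s)-H(s)|\le(K+1)\mu_j+\kappa A_j\le A_j/2.\tag{13}$$
This is the only use of the bound on depth.

**Step 3: new values of $X_j$ cause error.** For $e$ in the lead-in or sweep, let $x_{ej}=X_j(s_e)\in\mu_j\mathbb Z$. Let $t_{ej}$ be the smaller of $A_j$ and the distance from $x_{ej}$ to the earlier points $x_{e'j}$ of the cycle. In the first epoch, $t_{ej}=A_j$. Either $t_{ej}=0$ or $t_{ej}\ge\mu_j$.

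If $t_{ej}>0$, let $\ell$ be the largest interval length at level $j$ not exceeding $t_{ej}$. Then $\ell\ge\mu_j$ and $\ell>t_{ej}/2$. By a fixed rule, choose a level-$j$ interval $I_{ej}$ of length $\ell$ with $T_{I_{ej}}(x_{ej})\ge\ell/6$. It contains no earlier point $x_{e'j}$.

Put $v_{ej}=t_{ej}$ if $t_{ej}>0$ and $I_{ej}$ is alive, and $v_{ej}=0$ otherwise. We claim that in every sweep epoch,
$$\mathbb E\min(y_e,1)\ge\frac{\delta}{48}\,\mathbb E\sum_jv_{ej}.\tag{14}$$

Condition on the protocol's random choices and on the earlier cycles. For each earlier epoch $e'$ of this cycle, and for $j=J,\dots,1$ in turn, reveal the signs of all level-$j$ intervals containing $x_{e'j}$. Each point is determined by signs revealed before it is reached. The unrevealed signs therefore remain independent and uniform. The revealed information determines $s_e$.

Now examine epoch $e$, again from level $J$ downwards. On reaching level $j$, we know $x_{ej}$ and $t_{ej}$. If $t_{ej}=0$, then $\phi_j(x_{ej})$ is already known and we continue. Otherwise, reveal the signs of all level-$j$ intervals containing $x_{ej}$, except $I=I_{ej}$ and its subintervals. The excepted signs are still unrevealed, because $I$ contains no earlier point. If $I$ is dead, then $\phi_j(x_{ej})$ is now known and we continue. If $I$ is alive, we stop.

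If we never stop, then $\sum_jv_{ej}=0$. If we stop at level $j$, then
$$\sum_lv_{el}\le t_{ej}+2A_{j-1}\le2t_{ej}.$$
In that case $h(s_e)$ is the sum of four terms:

- a known quantity;
- the term $\delta\xi_IT_I(x_{ej})$;
- the contribution of the proper subintervals of $I$, which has conditional mean zero given $\xi_I$;
- the contribution of the lower levels, which by (12) has modulus at most $\kappa\mu_j/Q\le\delta\ell/12$.

By Jensen's inequality, the conditional expectation of $y_e$ is at least $\delta\ell/6-\delta\ell/12\ge\delta t_{ej}/24$.

The same bound holds for $\min(y_e,1)$, because $|h|\le1/4$. Indeed, if the known quantity $|d_e-L(s_e)|$ is at most $1/2$ then $y_e\le1$, and otherwise $y_e\ge1/4$. This proves (14).

**Step 4: tracking requires many new values.** Suppose that $\mathbb EY\le\Lambda$. We show that, at every level,
$$\mathbb E\sum_{e\in\text{sweep}}v_{ej}\ge1/5.\tag{15}$$

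Fix $j$ and drop it from the notation. Let $\mathcal U$ be the union of the intervals $[x_e-t_e,x_e+t_e]$ over the lead-in and sweep. In each component of $\mathcal U$, the earliest point has $t_e=A$, since otherwise its interval would contain an earlier point. Every component therefore has length at least $2A$.

If a component comes within $A$ of $[-\frac12,\frac12]$, its intersection with $[-1,1]$ also has length at least $2A$. Extending that intersection by $A$ on both sides at most doubles its length. So the points of $[-\frac12,\frac12]$ which are within $A$ of some $x_e$ have measure at most $2|\mathcal U\cap[-1,1]|$.

All but at most $4Y/A$ sweep epochs have $y_e\le A/4$. For these epochs, (13) and $\epsilon\le A/4$ show that all of $[d_e,d_e+\epsilon)$ is within $A$ of $x_e$. Hence
$$|\mathcal U\cap[-1,1]|\ge\tfrac12-2\epsilon Y/A.$$

Let $\mathcal S$ be the union of the concentric fivefold enlargements of the maximal dead intervals of both grids. If $t_e>0$ and $I_e$ is dead, then $[x_e-t_e,x_e+t_e]\subset\mathcal S$, because $t_e<2|I_e|$. An interval whose enlargement meets $[-1,1]$ lies in $[-2,2]$. By (11),
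$$\mathbb E\,|\mathcal S\cap[-1,1]|\le5\cdot2\cdot4/1600=1/40.$$

The lead-in intervals have total length at most $2nA$. The rest of $\mathcal U\setminus\mathcal S$ has measure at most $2\sum_{\text{sweep}}v_e$. Therefore
$$2\,\mathbb E\sum_{\text{sweep}}v_e\ge\frac12-\frac{2\epsilon\Lambda}{A}-\frac1{40}-2nA\ge\frac{19}{40}-2(\Lambda+1)\epsilon^{0.1}\ge\frac25,$$
which is (15).

**Conclusion.** By (14) and (15), every cycle has
$$\mathbb EY\ge\min\left(\Lambda,\frac{\delta J}{240}\right)\ge\frac{c\Lambda}{k^{3/2}}.$$
Since $k\le C\log K$, the result follows from (7) and (6). ∎

### S1.7 Theorem 5 (peak deviation)

**Upper bound.** Let $\eta=\max(1/K,2\epsilon)/\gamma$. We may assume $\pm\eta\in U$, since otherwise $r_e\le1$ already gives the bound.

For $|i|\le K$, let $s^i$ consist of $|i|$ copies of $\operatorname{sign}(i)\,\eta$. Start with $i=0$. In each epoch deploy $s^i$, and then add $\operatorname{sign}F_e(s^i)$ to $i$. Assumptions 1 and 3 give $F_e(s^K)\le0\le F_e(s^{-K})$, so $|i|$ never exceeds $K$. Moreover,
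$$y_{e+1}\le\max(y_e-\gamma\eta,\ \Gamma\eta)+\epsilon\le\max(y_e-\epsilon,\ \Gamma\eta+\epsilon).$$
Hence $\limsup_ey_e\le\Gamma\eta+\epsilon$.

**Lower bound.** By (6), it suffices to prove a bound of $c/K$. Let $\eta=1/(16K)$. Let $X(s)$ be the sum of the numbers $a_0u_i$, each rounded towards zero to a multiple of $\eta$. Then $|X-L|\le1/16$ on stacks of at most $K$ scores.

Use a test system with $n_0=1/\epsilon$ and $h(s)=\Delta\eta\,\xi_{X(s)}/4$, where the signs $\xi_x$, $x\in\eta\mathbb Z$, are independent, uniform, and redrawn in each cycle. Appending $u$ changes $X$ only if $|u|\ge\eta/2$. So $h$ is a perturbation, with $|h|\le1/64$.

Consider the first epoch of the lead-in or sweep with $X(s_e)\ge0$.

- If there is none, the last sweep epoch has $F_e(s_e)\ge\frac12-\epsilon-\frac1{16}-\frac1{64}\ge\frac14$.
- If it is in the lead-in, then $F_e(s_e)\le-\frac12+\frac1{16}+\frac1{64}\le-\frac14$.
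- If it is in the sweep, then $\xi_{X(s_e)}$ has affected no earlier observation. So $y_e\ge\Delta\eta/4$ with conditional probability at least $1/2$.

Given the earlier cycles, each cycle thus contains an epoch with $y_e\ge\Delta/(64K)$ with probability at least $1/2$. Almost surely there are infinitely many such epochs, and (1) completes the proof. ∎

### S1.8 Proposition 6 (robustness)

(a) Let $\beta=\sqrt{\Gamma/\gamma}>1$. Take any system satisfying the assumptions with constants $(\beta\gamma,\Gamma)$. Modify it by first rounding each nonzero score towards zero to a number $\pm\beta^i$, $i\in\mathbb Z$.

The modified system satisfies the assumptions with constants $(\gamma,\Gamma)$. Its response is monotone, because the largest possible effect of $\beta^i$ is $\Gamma\beta^i=\beta\gamma\cdot\beta^{i+1}$, which is the smallest possible effect of $\beta^{i+1}$. Negative scores are symmetric.

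By rounding its own scores, a protocol for the modified systems becomes a protocol for the original systems, with the same depth and deviations. The lower bounds for $(\beta\gamma,\Gamma)$ therefore apply.

(b) The proofs of (6) and of the term $2^{-CK}$ apply to each arm. In the other lower-bound arguments of sections S1.3 and S1.6, list the $p$ stacks of each epoch consecutively, and take all sums and unions over this list.

The lead-in now contains $pn$ stacks. In S1.3, the count of roots becomes $R+1\le2+Kn(p+\Lambda)$, which is still at most $3Kn\Lambda$ for small $\epsilon$. In S1.6, the term $2nA$ becomes $2pnA$, which still tends to zero. The lower bounds on $Y$ and $\mathbb EY$ are thus unchanged, and averaging over arms divides the bound in (7) by $p$. ∎
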